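# The price of time reversal in strong Gaussian approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darling-Erdős-type CUSUM statistics are governed by both ends of the sample. Their analysis therefore uses two strong invariance principles, one for the time series and one for its time reversal. We ask how much of the second follows from the first by stationarity alone. If the partial sums of a stationary $\mathbb R^d$-valued sequence admit a Gaussian approximation at the Komlós-Major-Tusnády rate $O(\log n)$, then the backward sums admit one with error $o(n^{1/2}(\log n)^{-c})$ for every $c<1$. An ergodic example shows that $c=1$ cannot be reached, so no polynomial gain over $n^{1/2}$ need survive.

More generally, for a forward error $\exp((\log n)^\gamma)$, $0<\gamma<1$, the critical exponent is $(1-\gamma)/(1+2\gamma)$. The main tool is a metric entropy bound for functions that are Lipschitz in the maximum norm.

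## 1 Introduction

Strong invariance principles are the usual route to limit theorems for weighted CUSUM statistics. With Darling-Erdős weights, the null maximum is attained near one of the ends of the sample, and at the right end the observations are summed backwards. Accordingly, Torgovitski (2014) bases his test for functional time series on two approximations of the projected innovations by Brownian motions:

$$\Big|\sum_{i=1}^n Y_i-W_1(n)\Big|=O(n^{1/2-\eta})\quad\text{a.s.},\tag{C1}$$

$$\Big|\sum_{i=1}^n Y_{-i}-W_2(n)\Big|=O(n^{1/2-\eta})\quad\text{a.s.}\tag{C2}$$

To verify (C2), he passes to noncausal $L^\kappa$-$m$-approximable sequences and re-examines the proof of Aue et al. (2014). Since Brownian motion is reversible, two questions suggest themselves.

- Does a sufficiently accurate forward approximation of a stationary sequence imply (C2)?
- If not, what is the best backward rate that it does imply?

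Earlier work treats the two directions separately. Kamgaing & Kirch (2016) assume both. Ling (2007) stresses that change-point tests need a backward principle and proves one for near-epoch dependent martingale differences. Cuny & Merlevède (2015) meet the same obstacle when passing from a Markov chain to the associated expanding map, and overcome it with reverse martingales.

Very accurate forward approximations are available. The rate $O(\log n)$ of Komlós et al. (1975) has been extended to bounded functionals of geometrically ergodic Markov chains (Merlevède & Rio, 2015), and polylogarithmic rates hold for quickly mixing dynamical systems (Cuny et al., 2020). We know of no published result that converts a forward rate into a backward one without a dependence condition.

Our contributions are the following.

1. We prove such a conversion for all forward errors up to $\exp((\log n)^\gamma)$, $\gamma<1$, assuming only stationarity.
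2. We show that the resulting exponent is optimal for every $\gamma$. In particular, the answer to the first question is negative even for the forward error $O(\log n)$.
3. We bound the metric entropy of maximum-norm Lipschitz functions when errors are allowed only on an exponentially small set. This may be of separate use.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. A *path* is a map $f:\mathbb Z\to\mathbb R^d$ with $f(0)=0$. Throughout, $\{Y_i\}_{i\in\mathbb Z}$ is strictly stationary in $\mathbb R^d$, and $S$ is the path with $S(t)-S(t-1)=Y_t$. Up to a sign and an immaterial shift of the index, $S(-n)$ is the sum in (C2). A *Gaussian walk* is a path with independent standard normal increments. A nonsingular long run covariance matrix reduces to this case by a linear transformation. Probability spaces are enlarged whenever necessary.

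Section 2 states the main results and Section 3 applies them to the CUSUM statistic. Section 4 contains the entropy bound. The proofs are collected in Section 5.

## 2 Reversal of strong approximations

Put $\varrho_0(n)=\log n$ and $\varrho_\gamma(n)=\exp((\log n)^\gamma)$ for $0<\gamma<1$. For $0\le\gamma<1$ let

$$c_\gamma=\frac{1-\gamma}{1+2\gamma}.$$

**Assumption (F).** For some $\gamma\in[0,1)$ and some Gaussian walk $W$, we have $|S(n)-W(n)|=O(\varrho_\gamma(n))$ a.s. as $n\to\infty$.

Neither ergodicity nor a bound on the probability of large coupling errors is required.

**Theorem 2.1.** *Under Assumption (F), for every $c<c_\gamma$ there is a Gaussian walk $V$ such that, as $n\to\infty$,*

$$|S(-n)-V(-n)|=o\big(n^{1/2}(\log n)^{-c}\big)\quad\text{a.s.}$$

A polylogarithmic forward error satisfies (F) for every $\gamma>0$, and hence gives every $c<1$. The exponent cannot be improved.

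**Theorem 2.2.** *For every $\gamma\in[0,1)$ there is a real, strictly stationary, ergodic sequence with standard normal marginals which satisfies Assumption (F) with this $\gamma$ and has the following property. For every coupling with a Gaussian walk $V$ and every $c>c_\gamma$,*

$$\limsup_{n\to\infty}\frac{|S(-n)-V(-n)|}{n^{1/2}(\log n)^{-c}}=\infty\quad\text{a.s.}$$

*For $\gamma=0$ this also holds with $c=1$.*

Each of these sequences satisfies (C1) for all $\eta<1/2$ and (C2) for no $\eta>0$. Thus the separate verification of (C2) in Torgovitski (2014) cannot be replaced by an appeal to stationarity.

**Remark 2.3 (Origin of the exponent).** The following count is heuristic, but it guides both proofs. At accuracy $n^{1/2}(\log n)^{-c}$, the first $J$ dyadic scales of the backward path carry about $J^{1+2c}$ bits. The forward approximation resolves scale $J$ over a window of length $2^D$, where $D\approx J^{1/\gamma}$.

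The fine scales may have been copied from a table stored in the remote past, at an address of about $D$ bits read from the intermediate scales. The forward path never sees this table, whereas the backward path does. A perturbation of the permitted size can alter about $D^{1-c}$ address bits. It can conceal the copying when $D^{1-c}\gg J^{1+2c}$, that is, when $c<c_\gamma$.

**Remark 2.4.** We do not decide the boundary case $c=c_\gamma$ for $\gamma>0$. No mixing property is claimed for the examples. Theorem 2.1 uses $d<\infty$, so for functional data it applies to the projected series, which is where (C1) and (C2) are needed.

## 3 The CUSUM procedure

For standardized scores, the statistic of Torgovitski (2014) under the null hypothesis is

$$T_n=\max_{1\le k<n}\Big(\frac{n}{k(n-k)}\Big)^{1/2}\Big|S(k)-\frac kn S(n)\Big|.$$

Let $a(t)=(2\log t)^{1/2}$ and $b_d(t)=2\log t+(d/2)\log\log t-\log\Gamma(d/2)$. Let $x_\alpha$ solve $\exp(-2e^{-x_\alpha})=1-\alpha$, and let

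$$\alpha_n=P\big(a(\log n)T_n-b_d(\log n)>x_\alpha\big)$$

be the size of the test with nominal level $\alpha$. The rate of Theorem 2.1 suffices to control it.

**Corollary 3.1.** *Under Assumption (F),*

$$\limsup_{n\to\infty}\alpha_n\le 2\big(1-\sqrt{1-\alpha}\big).$$

*If the sequence is also strongly mixing, at an arbitrary rate, then $\alpha_n\to\alpha$.*

For $\alpha=0.05$ the first bound is below $0.0507$.

## 4 Approximation of Lipschitz functions

Assumption (F) will allow us to compare the backward path with a Gaussian walk on doubly exponentially many test functions, provided that they are fixed in advance. A coupling requires a comparison on all Lipschitz functions. The next result connects the two.

**Proposition 4.1.** *Let $Z$ be standard normal in $\mathbb R^n$, let $L,h\ge1$ and let $0<\eta<1$. Let $\mathcal L$ be a nonempty convex set of functions $f:\mathbb R^n\to[0,1]$ satisfying $|f(x)-f(y)|\le L|x-y|_\infty$. There is a finite set $\mathcal N\subset\mathcal L$ such that every $f\in\mathcal L$ has some $g\in\mathcal N$ with*

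$$P\big(|f(Z)-g(Z)|>\eta\big)\le e^{-h},$$

*and, for an absolute constant $C$,*

$$|\mathcal N|\le\exp\exp\big(ChL\eta^{-3}\log(2nhL/\eta)\big).$$

The linear dependence on both $h$ and $L$ produces the exponent $c_\gamma$.

The proof combines known ideas. Approximation by low-degree polynomials is used as in Linial et al. (1993). Austin (2016) studied maximum-norm Lipschitz functions through the influences of their coordinates. The exponential potential is borrowed from boosting (Freund & Schapire, 1997), and the last step is Maurey's sampling argument (Pisier, 1981).

## 5 Proofs

**Proof of Proposition 4.1.** Put $\theta=\eta/11$, $\lambda=(h+2)/\theta$, $\Lambda=\lambda L$ and $k=\lceil4\Lambda/\theta^2\rceil$. Expectations and norms refer to the law of $Z$. Let $\mathcal V$ be the span of the Hermite polynomials that involve at most $k$ variables and have total degree at most $k^2$. Then $\dim\mathcal V\le(1+nk^2)^k$.

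Suppose that $u>0$ is Lipschitz, $\|u\|_2\le1$ and $\sum_i|\partial_iu|\le\Lambda u$ a.e. We first show that

$$\operatorname{dist}_{L^2}(u,\mathcal V)\le\theta.\tag{5.1}$$

For independent standard normal $\xi,\xi'$ and a locally Lipschitz function $q$ on $\mathbb R$,

$$E|q(\xi)-q(\xi')|\le\int|q'(t)|\,2\Phi(t)(1-\Phi(t))\,dt\le3E|q'(\xi)|.$$

Apply this to $u^2$ in the $i$-th variable and use $(x-y)^2\le|x^2-y^2|$ for $x,y>0$. The variance in that variable then satisfies $E\operatorname{Var}_i u\le3E[u|\partial_iu|]$. In terms of orthonormal Hermite coefficients,

$$\sum_\nu|\operatorname{supp}\nu|\,\hat u(\nu)^2=\sum_iE\operatorname{Var}_iu\le3\Lambda,\qquad \sum_\nu\Big(\sum_i\nu_i\Big)\hat u(\nu)^2=E|\nabla u|^2\le\Lambda^2.$$

The squared distance in (5.1) is therefore at most $3\Lambda/k+\Lambda^2/k^2\le\theta^2$.

Take a $\theta$-net $\mathcal V_0$ in the unit ball of $\mathcal V$ with at most $(3/\theta)^{\dim\mathcal V}$ points. For each $v=(v_+,v_-)\in\mathcal V_0^2$, choose $g_v\in\mathcal L$ that maximizes $E[(v_+^2-v_-^2)g]$ over $g\in\mathcal L$ to within $\theta$. Let $\mathcal P\subset\mathcal L$ be the convex hull of these finitely many functions.

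Given $f\in\mathcal L$, let $g^*$ minimize $E\cosh(\lambda(f-g))$ over $g\in\mathcal P$. Set

$$R=f-g^*,\qquad\Psi=E\cosh(\lambda R),\qquad u_\pm=\frac{e^{\pm\lambda R/2}}{\sqrt{2\Psi}},\qquad w=u_+^2-u_-^2=\frac{\sinh(\lambda R)}{\Psi}.$$

Since $\sum_i|\partial_iR|\le2L$ a.e., (5.1) applies to $u_\pm$. Choose $v_\pm\in\mathcal V_0$ with $\|u_\pm-v_\pm\|_2\le2\theta$. Then $\|w-(v_+^2-v_-^2)\|_1\le8\theta$, and hence $E[w(f-g_v)]\le9\theta$. Minimality of $g^*$ gives $E[w(g_v-g^*)]\le0$. Adding these inequalities yields $E[wR]\le9\theta$.

The function $t\mapsto\log E\cosh(tR)$ is convex, vanishes at $0$, and has derivative $E[wR]$ at $\lambda$. Thus $\Psi\le e^{9\lambda\theta}$, and

$$P(|R|>10\theta)\le2e^{-10\lambda\theta}\Psi\le2e^{-h-2}.$$

Finally, sample $m=\lceil(h+2)/\theta^2\rceil$ of the functions $g_v$ independently, with the weights that represent $g^*$. By Hoeffding's inequality and Fubini's theorem, some realization $g$ of their average satisfies $P(|g-g^*|>\theta)\le2e^{-h-2}$. So we may take for $\mathcal N$ the set of all averages of $m$ functions $g_v$. It has at most $|\mathcal V_0|^{2m}$ elements, which gives the stated bound. ∎

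Both theorems use a random dyadic grid. Let $U$ be uniform on the 2-adic integers, and let $U_j\in\{0,\dots,2^j-1\}$ be its residue modulo $2^j$. The *grid intervals* of level $j$ are

$$I_{j,r}=[-U_j+r2^j,\,-U_j+(r+1)2^j],\qquad r\in\mathbb Z.$$

Pairs consisting of a path and a grid are shifted by $T^t(f,u)=(f(t+\cdot)-f(t),u+t)$.

For Theorem 2.1 we take $U$ independent of $(S,W)$, so that $T$ preserves the laws of $(S,U)$ and $(W,U)$. Put $H_m=\{-U_m,\dots,-U_m+2^m-1\}$ and $\mathcal H_m=\sigma(T^{-U_m}(S,U))$. These $\sigma$-fields decrease in $m$. By stationarity $U_m$ is independent of $\mathcal H_m$. Hence, for bounded measurable $\psi$,

$$E[\psi(S,U)\mid\mathcal H_m]=2^{-m}\sum_{t\in H_m}\psi(T^t(S,U)).\tag{5.2}$$

The following mass-transport argument moves robust properties from the right of the origin to windows around it.

**Lemma 5.1.** *Assume (F). Let $n_j\to\infty$ and $\varrho_\gamma(3n_j)=o(\delta_j)$. Let $B_j,B_j^*$ be measurable sets such that $(f,u)\in B_j$ and $\max_{|k|\le n_j}|f(k)-f'(k)|\le\delta_j$ imply $(f',u)\in B_j^*$. If $\sum_jP((W,U)\in B_j^*)<\infty$, then a.s. $(S,U)\in B_j$ for only finitely many $j$.*

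**Proof.** Consider the following function of $(S,U)$:

$$\Xi=\sum_j\frac1{n_j}\sum_{t=n_j+1}^{2n_j}1_{B_j}\circ T^t.$$

By (F), for all large $j$ its $j$-th term is at most the corresponding average of $1_{B_j^*}(T^t(W,U))$. These averages have summable expectations, so $\Xi<\infty$ a.s. For $A=\{\Xi\le M\}$, stationarity gives

$$M\ge E[1_A\Xi]=E\sum_j1_{B_j}\frac1{n_j}\sum_{t=n_j+1}^{2n_j}1_A\circ T^{-t}.$$

By Birkhoff's theorem, the inner averages converge to the conditional probability of $A$ given the invariant $\sigma$-field. This is positive a.s. on $A$. Thus $\sum_j1_{B_j}<\infty$ a.s. on $A$. Let $M\to\infty$. ∎

**Proof of Theorem 2.1.** It suffices to obtain the error $O(n^{1/2}(\log n)^{-c}\log\log n)$ for every $0<c<c_\gamma$. Since $\gamma(1+2c)+c<1$, we can choose $\gamma<\gamma_1<\gamma_2$ with

$$\gamma_2(1+2c)+c<1.\tag{5.3}$$

Define

$$D_s=\big\lceil\exp((\gamma_2/\gamma_1)^s)\big\rceil,\qquad J_s=\lceil D_s^{\gamma_1}\rceil,\qquad m_s=\lfloor D_s/2\rfloor.$$

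Then $J_{s+1}\sim D_s^{\gamma_2}=o(D_s)$ and $4^s=D_s^{o(1)}$. We consider only indices $s\ge s_0$ and levels $j\ge J_{s_0}$, for a large fixed $s_0$. The levels $J_s\le j<J_{s+1}$ form *band* $s$.

*Step 1: Coordinates.* Let $p_j$ be the largest power of two not exceeding $j^{2c}$, and split $[-2^{j+1},-2^j]$ into $p_j$ equal *pieces*. Let $X_j(f)\in\mathbb R^{dp_j}$ consist of the first $p_j$ orthonormal Haar coefficients of the increments of $f$ on this interval, including the coefficient of the constant vector. They determine the increments of $f$ over the pieces. If two paths differ by at most $\delta$ on the interval, then

$$|X_j(f)-X_j(f')|_\infty\le4\delta j2^{-j/2}.\tag{5.4}$$

For a Gaussian walk, all coordinates at all levels are independent and standard normal.

Obtain $\hat X_j$ by clipping each coordinate to $[-j,j]$ and rounding it down to a multiple of $j^{-2}$. The sequence $\hat X=(\hat X_j)_j$ lies in a product $\mathcal X$ of finite sets. The law $\pi$ of $\hat X(W)$ is a product measure with full support.

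Call a coordinate of $X_j$ *$\varepsilon$-critical* if it is within $\varepsilon$ of $j^{-2}\mathbb Z\cap[-j,j]$. For $W$ this has probability $O(j^3\varepsilon)$. A superscript $t$ indicates that coordinates are computed from the path shifted by $t$.

*Step 2: Finite families of tests.* Relative to $s$, call a level $j$ *low* if $j<J_{s+1}$, *middle* if $J_{s+1}\le j\le D_s$, and *high* if $j>D_s$. An *$s$-section* of a function $\psi$ on $\mathcal X$ is obtained by freezing the high coordinates.

Let $\mathsf E_s\psi$ be the $\pi$-integral of $\psi$ over the levels $j<J_s$. Let $\mathsf M_s\psi$ be the maximum of $|\psi|$ over the low coordinates. Put

$$\|\psi\|_s=\pi(\mathsf M_s\psi).$$

This is a norm on the functions of finitely many levels, and it increases with $s$. Call $F:\mathcal X\to[0,1]$ *admissible* if it depends on finitely many levels and

$$|F(x)-F(y)|\le\sup_jj^c|x_j-y_j|_\infty.\tag{5.5}$$

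We construct a set $\mathcal A_s$ of $[0,1]$-valued functions of the levels $j\le D_s$ with three properties:

1. Every $s$-section of an admissible function is within $4^{-s}$ of $\mathcal A_s$ in $\|\cdot\|_s$.
2. $\mathcal A_s$ contains every function of the low coordinates with values in $4^{-s}\mathbb Z\cap[0,1]$.
3. $\log\log|\mathcal A_s|=o(D_s)$.

Let $M_s$ be the number of low configurations, so that $\log M_s=D_s^{\gamma_2(1+2c)+o(1)}$. Apply Proposition 4.1 to the $[0,1]$-valued functions of the unrounded middle coordinates that satisfy (5.5) and depend only on the clipped values. Use

$$n=O(D_s^3),\qquad L=D_s^c,\qquad\eta=4^{-s-1},\qquad h=\log M_s+2s+2.$$

Restrict the resulting functions to the rounded values and add the constants in $4^{-s}\mathbb Z\cap[0,1]$. Call this set $\mathcal N_s$. Let $\mathcal A_s$ consist of the functions that belong to $\mathcal N_s$ for each fixed low configuration.

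Property 2 is clear. Property 3 follows from $|\mathcal A_s|=|\mathcal N_s|^{M_s}$ and (5.3). For property 1, fix a low configuration, extend the section to the clipped cube by McShane's Lipschitz extension, and approximate it by Proposition 4.1. Rounding changes each of the two functions by at most $1/J_{s+1}$. A union bound over the low configurations gives distance at most $\eta+2/J_{s+1}+M_se^{-h}\le4^{-s}$.

Let $\Pi_s$ replace every $s$-section of a function by a nearest element of $\mathcal A_s$ in $\|\cdot\|_s$, with ties broken by a fixed order. For $A\in\mathcal A_s$ put $A_s=A$ and $A_r=\Pi_rA_{r+1}$ for $s_0\le r<s$. Let $\mathcal F_s$ be the set of all functions

$$(\mathsf E_s-\mathsf E_{s+1})A_r\quad(r\le s),\qquad(\mathsf E_s-\mathsf E_{s+1})\mathsf M_r(A_r-A_{r+1})\quad(r<s)$$

that arise in this way. Each $\phi\in\mathcal F_s$ is bounded by $1$, depends only on the levels $J_s,\dots,D_s$, and integrates to zero over band $s$. Moreover, $\log\log|\mathcal F_s|=o(D_s)$.

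*Step 3: The backward path passes these tests.* First, a.s. for all large $j$,

$$\hat X_j^t(S)=\hat X_j(S)\quad\text{for all }|t|\le2^{j/2},\tag{5.6}$$

and

$$\text{the oscillation of $S$ on each piece of level $j$ is at most }(2^j/p_j)^{1/2}\log j.\tag{5.7}$$

To see this, use Lemma 5.1 with $n_j=2^{j+2}$ and $\delta_j=2^{j/4}$. By (5.4), we may take for $B_j^*$ the union of three events:

- some coordinate of $X_j$ is $2^{1-j/5}$-critical;
- some coordinate changes by more than $2^{-j/5}$ under one of the shifts in (5.6);
- some oscillation exceeds half the bound in (5.7).

For $W$, the first event has probability $O(j^52^{-j/5})$. The changes in the second are centered normal with variance $O(j^22^{-j/2})$. The third has probability $O(j^2e^{-(\log j)^2/C})$. All three probabilities are therefore summable.

Second, a.s. for all large $s$,

$$\max_{\phi\in\mathcal F_s}\Big|2^{-m_s}\sum_{t\in H_{m_s}}\phi(\hat X^t(S))\Big|\le4^{-s}.\tag{5.8}$$

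Use Lemma 5.1 with $n_s=2^{D_s+2}$ and $\delta_s=2^{J_s/4}$, which is allowed because $\gamma<\gamma_1$. Such a perturbation changes the relevant coordinates by less than $2^{-J_s/5}$. So we may take for $B_s^*$ the union of two events:

- for more than a fraction $4^{-s-1}$ of the $t\in H_{m_s}$, some coordinate of $X_{J_s}^t,\dots,X_{D_s}^t$ is $2^{-J_s/5}$-critical;
- the maximum in (5.8) exceeds $4^{-s}/2$.

For $W$, Markov's inequality bounds the first probability by $O(4^sD_s^62^{-J_s/5})$.

For the second, fix $U$ and split $H_{m_s}$ into residue classes modulo $2^{J_{s+1}}$. Band $s$ of $\hat X^t(W)$ uses increments in $[t-2^{J_{s+1}},t]$, and all higher levels use earlier increments. Along each class, the variables $\phi(\hat X^t(W))$ are thus martingale differences. Each class has at least $2^{D_s/3}$ elements, so Azuma's inequality gives the bound

$$2^{J_{s+1}+1}|\mathcal F_s|\exp\big(-16^{-s}2^{D_s/3}/8\big).$$

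Both bounds are summable, which proves (5.8).

Let $\Gamma_s$ be the event that, for every $q\ge s$, (5.8) holds with index $q$ and $(\hat X_j^t(S))_{j>D_q}$ is constant in $t\in H_{m_q}$. These events increase, $\Gamma_s\in\mathcal H_{m_s}$, and $P(\Gamma_s)\to1$.

Define $X'\in\mathcal X$ band by band. On $\Gamma_s$, its band $s$ is that of $\hat X(S)$. Off $\Gamma_s$, it is taken from an independent sample of $\pi$. Then $X'_j=\hat X_j(S)$ for all large $j$, a.s. We claim that

$$|E\psi(X')|\le4^{-s}\quad\text{whenever all $s$-sections of $\psi$ belong to }\mathcal F_s.\tag{5.9}$$

On $\Gamma_s$ we have $\psi(X')=\psi(\hat X(S))$. Condition on $\mathcal H_{m_s}$ using (5.2). The same section occurs for all $t\in H_{m_s}$, so (5.8) applies. The complement of $\Gamma_s$ contributes zero, because the substituted band is independent of this event and of the higher bands of $X'$. This proves (5.9).

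*Step 4: All admissible tests.* Let $F$ be admissible and depend only on the levels $J_r\le j\le N$. We show that

$$|EF(X')-\pi(F)|\le C4^{-r},\tag{5.10}$$

with $C$ independent of $F$, $r$ and $N$.

Choose $R>r$ with $J_{R+1}>N$. For $s\ge R$, let $F_s$ be $F$ rounded down to a multiple of $4^{-R}$. For $r\le s<R$, define $F_s=\Pi_sF_{s+1}$. By property 2, this identity holds for $s\ge R$ as well. All these functions depend on finitely many levels.

Put $\Delta_s=\mathsf M_s(F_s-F_{s+1})$ and $e_s=\|F_s-F\|_s$. Apply property 1 and the definition of $\Pi_s$ to each section, and integrate over the high coordinates. This gives

$$\pi(\Delta_s)\le4^{-s}+e_{s+1},\qquad e_s\le4^{-s}+2e_{s+1}.$$

Since $e_R\le4^{-R}$, downward induction yields $e_s\le2\cdot4^{-s}$ and $\pi(\Delta_s)\le2\cdot4^{-s}$ for $r\le s<R$.

For $q<s$, the operation $\Pi_q$ commutes with freezing the levels above $D_s$. Hence, if an $s$-section of $F_s$ equals $A\in\mathcal A_s$, the corresponding section of $F_q$ equals $A_q$. Thus (5.9) applies to every term of the telescoping sums

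$$\mathsf E_rF_r-\pi(F_r)=\sum_{s\ge r}(\mathsf E_s-\mathsf E_{s+1})F_r,\qquad\Delta_q-\pi(\Delta_q)=\sum_{s>q}(\mathsf E_s-\mathsf E_{s+1})\Delta_q.$$

It follows that $|E(\mathsf E_rF_r)(X')-\pi(F_r)|\le2\cdot4^{-r}$ and $E\Delta_q(X')\le3\cdot4^{-q}$.

Neither $F$ nor any $\Delta_q$, $q\ge r$, depends on the levels below $J_r$. Therefore

$$|F-\mathsf E_rF_r|\le4^{-R}+\sum_{q=r}^{R-1}\Delta_q.$$

Integrating this under $\pi$ and under the law of $X'$ proves (5.10).

*Step 5: The coupling.* Apply Kantorovich-Rubinstein duality to (5.10), with the metric $\min\{1,\max_{J_r\le j\le N}j^c|x_j-y_j|_\infty\}$. Then let $N\to\infty$, using compactness of $\mathcal X$. For each $r$ we obtain a coupling of $X'$ with some $G^{(r)}$ of law $\pi$ such that

$$P\Big(\sup_{j\ge J_r}j^c|X_j'-G_j^{(r)}|_\infty>1\Big)\le C4^{-r}.$$

Let $K_r(x,\cdot)$ be the conditional law of $G^{(r)}$ given $X'=x$, and put

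$$[x]=\{y\in\mathcal X:|x_j-y_j|_\infty=O(j^{-c})\}.$$

For almost every $x$ there is a least $r$ with $K_r(x,[x])>0$. Given $X'=x$, sample $G$ from this kernel conditioned on $[x]$. Then $G\in[X']$ a.s., and the law of $G$ is absolutely continuous with respect to $\pi$. By Kolmogorov's zero-one law, the two laws agree on the tail $\sigma$-field.

Two sequences with values in a standard Borel space whose laws agree on the tail $\sigma$-field can be coupled to coincide eventually (Goldstein, 1979). We may therefore assume that $G$ has law $\pi$. Sample a Gaussian walk $V$ conditionally on $\hat X(V)=G$.

Almost surely $|X_j(V)|_\infty\le j/2$ for all large $j$. Clipping is then eventually inactive for both $V$ and $S$, so $|X_j(S)-X_j(V)|_\infty=O(j^{-c})$. An increment from $-2^j$ to an endpoint of a piece is a linear combination of Haar coefficients whose weights have absolute sum at most $3\cdot2^{j/2}$. Together with (5.7), which also holds for $V$, this gives

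$$\max_{2^j\le n\le2^{j+1}}\big|(S-V)(-n)-(S-V)(-2^j)\big|=O(2^{j/2}j^{-c}\log j).$$

Summation over the levels completes the proof. ∎

**Proof of Theorem 2.2.** *Step 1: Construction.* Let $B$ be a real Gaussian walk independent of the grid $U$. For $I=[x,x+2^j]$, $j\ge1$, put

$$\xi_I(f)=2^{-j/2}\big(2f(x+2^{j-1})-f(x)-f(x+2^j)\big),$$

and let $\Lambda_I$ be the symmetric tent on $I$ of height $2^{j/2-1}$. Given $U$, the coefficients $\zeta_I=\xi_I(B)$ of the grid intervals are independent and standard normal. The Haar expansion reads $B(t)=\sum_I\zeta_I(\Lambda_I(t)-\Lambda_I(0))$.

We change the coefficients in infinitely many stages. A stage has a large even parameter $J$, and we put

$$D=4^J\quad\text{if }\gamma=0,\qquad D=\lceil J^{1/\gamma}\log J\rceil\quad\text{if }\gamma>0.$$

In both cases $4J<D\le4^J$ and $D/J\to\infty$.

Call the grid intervals of level $2J$ *blocks*. The *address* of a block with left endpoint $x$ consists of

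- its position within its ancestor of level $4J$;
- the signs of the increments of $B$ over the two halves of $[x-2^{l+1},x-2^l]$, for $2J<l\le D$.

There are at most $4^D$ addresses. Assign to them distinct *source levels* $\ell\ge2^D$, all multiples of $J$. The parameter $J^+$ of the next stage is chosen larger than all these levels.

A block $Q$ is *active* if no other block in its ancestor of level $D$ has the same address. Its *source* is the second left neighbor of its ancestor of level $\ell$, where $\ell$ is the level assigned to its address.

For an active $Q$ and a grid interval $I\subset Q$ with level in $(J,2J]$, let $I^*$ be the image of $I$ under the increasing affine map from $Q$ onto its source. Set $z_I=\zeta_{I^*}$. For all other grid intervals set $z_I=\zeta_I$. The level of $I^*$ lies in $(\ell-J,\ell]$ and is changed at no stage.

Fix $U$, a stage, and a grid interval $H$ of level $D$. Each possible address determines one source for the blocks in $H$. We call the coefficients $\zeta_{I^*}$ from all these sources the *table* of $H$. Different addresses use disjoint parts of the table, and all table intervals lie at least $2^{2^D}$ to the left of $H$.

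The endpoints of address intervals are grid points of level $2J$. Hence the addresses in $H$ depend only on coefficients of levels above $2J$ outside the table. Since active blocks have distinct addresses, we obtain:

> $(*)$ Given all $\zeta_I$ of levels above $2J$ outside the table of $H$, the variables $z_I$ for $I\subset H$ and $\zeta_I$ for $I\not\subset H$, with levels in $(J,2J]$, are independent and standard normal.

In particular, every $z_I$ is standard normal. The Borel-Cantelli lemma gives, a.s. and uniformly in $j,r$,

$$|z_{I_{j,r}}|+|\zeta_{I_{j,r}}|=O\big(\sqrt{\log(2+j+|r|)}\big).\tag{5.11}$$

Tents of level $j$ have slopes $\pm2^{-j/2}$. Thus

$$S(t)=\sum_Iz_I(\Lambda_I(t)-\Lambda_I(0))$$

converges, and $\xi_I(S)=z_I$ for every grid interval. The construction commutes with the shift of $(B,U)$. That shift is the product of a Bernoulli shift and an odometer, so it is ergodic. The increments $Y_t$ of $S$ are therefore stationary and ergodic.

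*Step 2: The forward approximation.* For $t\ge0$, define $W(t)$ by the same series, but carry out the changes of each stage only inside $H=I_{D,0}$. Only the intervals $I_{j,r}$ with $r\ge0$ enter, and none of them belongs to the table of $H$.

Fix $U$. By $(*)$, the coefficients of $W$ with levels in $(J,2J]$ are independent standard normal variables, independent of all its higher coefficients. The same is true at each unchanged level, because the higher coefficients of $W$ depend only on higher coefficients of $B$. Hence $W$ is a Gaussian walk on the nonnegative integers. In particular, $Y_1=W(1)$ is standard normal.

A stage contributes to $S(n)-W(n)$ only if $n>2^D-U_D$. Almost surely $2^D-U_D\ge2^{D/2}$ at all late stages. By (5.11),

$$|S(n)-W(n)|=O\big(2^J\sqrt{\log n}\big),$$

where $J$ belongs to the last stage with $D\le2\log_2n$. If $\gamma=0$, then $2^J=\sqrt D$ and the error is $O(\log n)$. If $\gamma>0$, then $J=o((\log n)^\gamma)$. Thus (F) holds.

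*Step 3: The block of the origin.* We may assume that $c_\gamma<c<1$ if $\gamma>0$, and that $c=1$ if $\gamma=0$. Put $p=\lfloor J^{2c}/\log J\rfloor$ and

$$\mathcal I=\{I_{j,-r}:J<j\le3J/2,\ 1\le r\le p\},\qquad|\mathcal I|=J^{1+2c+o(1)}.$$

Let $Q=I_{2J,0}$. The intervals of $\mathcal I$ lie in $Q$, except with probability $O(p2^{-J/2})$.

A block with the same position as $Q$ is displaced from it by a multiple of $2^{4J}$. For $4J\le m<D$, at most $2^{m+1-4J}$ such blocks have a displacement of size in $[2^m,2^{m+1})$. For each of them, the signs with $l<m$ are independent of the corresponding signs of $Q$. Hence

$$P(Q\text{ is not active})\le\sum_{m\ge4J}2^{m+1-4J}4^{-(m-1-2J)}=O(2^{-4J}).$$

Almost surely, at all late stages $Q$ is active and contains every interval of $\mathcal I$.

*Step 4: No backward approximation.* Any coupling of $S$ and $V$ can be extended to include $(B,U)$. Work on the event

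$$\Omega_0=\big\{|S(-n)-V(-n)|=O(n^{1/2}(\log n)^{-c})\big\}$$

and consider a late stage. We derive two constraints on $V$.

At the endpoints of the address intervals of $Q$, the tents changed at this or an earlier stage vanish. On $[-2^{D+2},0]$, the changes from later stages have total slope $O(2^{-J^+/3})$, where $J^+>2^D$. So the standardized increments of $B$ and $V$ over an address interval with index $l$ differ by $O(l^{-c})$. With $\tau_l=l^{-c}\log J$, we obtain:

**(a)** Each such increment of $V$, multiplied by the corresponding sign in the address of $Q$, is at least $-\tau_l$.

For $I\in\mathcal I$ we have $\xi_I(S)=\xi_{I^*}(S)$. Here $I^*\subset I_{\ell,-2}\subset[-3\cdot2^\ell,-2^\ell]$, where $\ell$ is the source level of $Q$. Uniformly in $I\in\mathcal I$,

$$|\xi_I(S-V)|=O(p^{1/2}J^{-c})=o(1),\qquad|\xi_{I^*}(S-V)|=O(2^{J/2}\ell^{-c})=o(1).$$

Let $I^{**}$ be the translate of $I^*$ obtained by rounding $U_\ell$ down to a multiple of $2^{\ell-6J}$. For a fixed $\ell$, consider the increments of $V$ in $[-3\cdot2^\ell,0]$ over at most $2^{\ell-6J}$ steps. The probability that one of them exceeds $4^J2^{(\ell-6J)/2}$ in absolute value is $O(2^{6J}e^{-16^J/C})$. This is summable over all source levels and stages, since a stage has at most $4^D\le4^{4^J}$ source levels. Hence a.s. $|\xi_{I^*}(V)-\xi_{I^{**}}(V)|=O(2^{-J/2})$, and we obtain:

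**(b)** $|\xi_I(V)-\xi_{I^{**}}(V)|\le1/2$ for every $I\in\mathcal I$.

Conditions (a) and (b) become conditions on $V$ alone once we specify $U_{4J}$, the signs of the address, and the rounded value of $U_\ell$. The first and last of these have $2^{10J}$ possible values together. We need only consider values of $U_{4J}$ for which the intervals of $\mathcal I$ lie in $Q$.

For a fixed specification, (a) has probability at most $\prod_l(1/2+\tau_l)^2$. The variables $\xi_I(V)$, $I\in\mathcal I$, are independent and standard normal. They are independent of the increments to the left of $Q$, which determine (a) and all $\xi_{I^{**}}(V)$. So (b) has conditional probability at most $2^{-|\mathcal I|}$. Summing over the specifications, the probability that $V$ satisfies (a) and (b) for at least one of them is at most

$$2^{10J-|\mathcal I|}\exp\Big(4\sum_{l\le D}\tau_l\Big).\tag{5.12}$$

If $\gamma=0$, then $\sum_l\tau_l=O(J\log J)$. If $\gamma>0$, then $\sum_l\tau_l=J^{(1-c)/\gamma+o(1)}$, and $(1-c)/\gamma<1+2c$ because $c>c_\gamma$. In both cases this sum is $o(|\mathcal I|)$, and so is $J$. Thus (5.12) is summable over the stages. The Borel-Cantelli lemma gives $P(\Omega_0)=0$. ∎

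**Proof of Corollary 3.1.** Put

$$A_n=\max_{k\le n/\log n}\frac{|S(k)|}{\sqrt k},\qquad B_n=\max_{k\le n/\log n}\frac{|S(n)-S(n-k)|}{\sqrt k},$$

and let a star denote the normalization $x\mapsto a(\log n)x-b_d(\log n)$. For a Gaussian walk, $\max_{k\le n}|W(k)|/\sqrt k$ has the limit distribution function $\exp(-e^{-x})$ under this normalization (Horváth, 1993, Lemma 2.2). Restricting the range to $k\le n/\log n$ does not change the limit.

By stationarity, $B_n$ has the law of $\max_{k\le n/\log n}|S(-k)|/\sqrt k$. Apply (F) to $A_n$, and Theorem 2.1 with some $c>0$ to this backward maximum. By the law of the iterated logarithm, the indices $k\le\exp(\sqrt{\log n})$ contribute at most $(1+o_P(1))\sqrt{\log\log n}$ and can be discarded. On the remaining indices, the standardized approximation error is $O((\log n)^{-c/2})$. Hence both $A_n^*$ and $B_n^*$ have the limit $\exp(-e^{-x})$.

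For $n/\log n<k<n-n/\log n$, (F) allows us to replace $S$ by $W$ in $T_n$ at a cost $o(1)$. The resulting maximum is $O_P(\sqrt{\log\log\log n})$, by the Ornstein-Uhlenbeck representation of the standardized Brownian bridge. On the two outer ranges, the maxima differ from $A_n$ and $B_n$ by $O_P((\log n)^{-1/2})$. Therefore

$$T_n^*=\max(A_n^*,B_n^*)+o_P(1).$$

Each of $A_n^*$ and $B_n^*$ exceeds $x_\alpha$ with limiting probability $1-\sqrt{1-\alpha}$, and the union bound gives the first assertion. The two maxima use observations at least $n-2n/\log n$ apart. Under strong mixing they are asymptotically independent, which gives the second assertion. ∎
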